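# SQUARE-ROOT SAMPLING OF PRECONDITIONED CLIPPED GRADIENTS UNDER DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient implementations of differentially private training aim to match the cost of non-private training. However, they compute the weight gradient in full and then cover it with noise. We show that this computation can be skipped. We propose Root-Clip, which samples the clipped Gaussian mechanism to total variation error $\beta$, with polylogarithmic dependence on $1/\beta$. For $d$ parameters, batch size $B$ and noise multiplier $\sigma$, it evaluates $\tilde O(\sqrt d/\sigma+B/\sigma^2)$ gradient entries per example, and it is not given the clipping norms. When $\sigma=\Omega(1)$ and $B$ is at most the total width of the network, its time is nearly linear in the size of the activations, their derivatives and the output. A private step on a wide network then takes $4+o(1)$ operations per parameter and token, against $6$ for a non-private step. The result covers flat and per-layer clipping, every sequence length, and diagonal preconditioners within a constant factor of Kronecker form. We prove that the number of entries is optimal up to logarithms, and that nearly linear time for all diagonal preconditioners would give nearly quadratic triangle detection.

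## 1 INTRODUCTION

Differentially private stochastic gradient descent (DP-SGD) clips the gradient of each example, sums the results, and adds Gaussian noise (Abadi et al., 2016). Much work has gone into making this step cheap. Ghost clipping obtains per-example norms from activations and output derivatives (Li et al., 2022). Book-Keeping (BK) removes a second backward pass (Bu et al., 2023b), and per-layer clipping saves memory (He et al., 2023). SCP-Clip (Anonymous, 2027), the starting point of this paper, improves the accuracy of per-layer clipping by preconditioning. It approximates its preconditioner by a Kronecker product in order to keep the speed of BK.

These methods take non-private training as their target. With $B$ examples of $T$ tokens and $d$ parameters, the linear layers of a network perform three matrix products: one for activations, one for their derivatives, and one for weight gradients. Each takes $2BTd$ arithmetic operations. BK performs all three and adds the cost of the norms.

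However, a private step only needs a sample from a distribution. The clipped sum has norm at most $BC$, where $C$ is the threshold, while the noise has norm about $\sigma C\sqrt d$. In a large model, most output coordinates are therefore almost pure noise. Two obstacles stand in the way of using this. An approximate matrix product changes the output distribution, and with it the privacy analysis. Moreover, each clipping coefficient is a non-smooth function of all $d$ entries of a gradient. Estimating the norm changes the mechanism again (Bu et al., 2021; Ullah et al., 2026).

To overcome both obstacles, we introduce Root-Clip. It expands each clipping coefficient into corrections of decreasing size and increasing cost. Each correction is applied on blocks of coordinates whose length equals its cost. Every block then carries a weak signal, and a rejection sampler produces most blocks without evaluating any gradient entry. Our contributions are as follows:

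1. We sample the private gradient in nearly linear time, without the third matrix product (Theorem 4.1). The privacy and utility of the original training algorithm carry over up to a negligible error. For short sequences we also give an exact sampler (Theorem 4.2).
2. We show that the number of entries evaluated is optimal up to logarithms in the entry-query model (Theorem 5.1).
3. We show that nearly linear time requires both a restriction on the preconditioner and access to the output derivatives, unless triangles can be detected in nearly quadratic time (Theorem 5.2).

## 2 PRELIMINARIES

**Definition 1 ($(\epsilon,\delta)$-DP)** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(\mathbb D)\in\mathbb O)\le e^\epsilon\Pr(\mathcal M(\mathbb D')\in\mathbb O)+\delta$ for every event $\mathbb O$ and all adjacent datasets $\mathbb D,\mathbb D'$.*

**Gradient factors.** For example $i$ and layer $l\le L$, backpropagation provides output derivatives $\mathbf E_l^{(i)}\in\mathbb R^{T\times p_l}$ and activations $\mathbf A_l^{(i)}\in\mathbb R^{T\times q_l}$. We call these the *factors*. The gradient $\boldsymbol g^{(i)}\in\mathbb R^d$ lists the entries of the matrices $(\mathbf E_l^{(i)})^\top\mathbf A_l^{(i)}$. The parameter count and the total width are

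$$d=\sum_l p_lq_l,\qquad W=\sum_l(p_l+q_l)\ge2\sqrt d .$$

The factors contain $BTW$ numbers, and one gradient entry costs $O(T)$ operations. Gradients of vector parameters, such as biases, are computed directly and written as layers with $q_l=1$.

**Clipping rules.** A clipping rule with threshold $C$ is a function $\alpha:(0,\infty)\to(0,\infty)$ with

$$r\,\alpha(r)\le C,\qquad|\ln\alpha(r)-\ln\alpha(r')|\le|\ln r-\ln r'|.\tag{1}$$

We set $\alpha(0)=0$. Standard clipping, $\min\{1,C/r\}$, and automatic clipping, $C/(r+\gamma)$ (Bu et al., 2023a), both satisfy (1).

**Gradient preconditioning.** A positive diagonal matrix $\boldsymbol Q$ is *Kronecker* if it acts on each layer by scaling rows and columns. A positive diagonal matrix $\boldsymbol P$ is *$\chi$-Kronecker* if we are given a Kronecker $\boldsymbol Q$ with $\boldsymbol P\preceq\boldsymbol Q\preceq\chi\boldsymbol P$. Clipping and adding noise after applying $\boldsymbol P$, and then mapping back, produces the distribution

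$$\mathcal G=\mathcal N\Big(\sum_{i=1}^B\alpha(r_i)\,\boldsymbol g^{(i)},\ \sigma^2C^2\boldsymbol P^{-2}\Big),\qquad r_i=\|\boldsymbol P\boldsymbol g^{(i)}\|_2.\tag{2}$$

DP-SGD has $\boldsymbol P=\boldsymbol I$. The implementation of SCP-Clip has $\chi=1$.

**Group clipping.** Suppose group $h$ has $d_h$ parameters and threshold $C_h$, and $C^2=\sum_hC_h^2$. Each group is then an independent instance of (2) with noise multiplier $\sigma_h=\sigma C/C_h$. We have $\sum_h\sigma_h^{-2}=\sigma^{-2}$, and Cauchy–Schwarz gives $\sum_h\sqrt{d_h}/\sigma_h\le\sqrt d/\sigma$. Our upper bounds, stated for one group, therefore hold for every grouping. Under per-layer clipping, each layer is sampled as soon as its factors are available.

**Cost model.** Real arithmetic, elementary functions, evaluations of $\alpha$, and uniform or Gaussian scalars have unit cost. The notation $\tilde O$ hides powers of $\ln(\chi Bd(1+1/\sigma)/\beta)$, where $\beta\in(0,1/2)$ is the total variation (TV) error. We write

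$$m=\frac{B}{\sigma\sqrt d}$$

for the largest possible signal-to-noise ratio of a step.

## 3 SQUARE-ROOT SAMPLING OF CLIPPED GRADIENTS

Section 3.1 removes the weight-gradient product when the norms are affordable. Section 3.2 removes the norm computation as well.

### 3.1 Sampling with Known Norms

After rescaling, coordinate $j$ of the output has law $\mathcal N(\mu_j,1)$. Let $\phi$ be the standard normal density and $\psi$ the density of $\mathcal N(0,1/(1+m))$. Minimizing a quadratic in $y$ gives

$$\frac{\phi(y-\mu_j)}{\psi(y)}=\frac{e^{my^2/2+\mu_jy-\mu_j^2/2}}{\sqrt{1+m}}\ \ge\ \exp\Big(-\frac m2-\frac{1+m}{2m}\mu_j^2\Big).\tag{3}$$

The target is thus a mixture of $\psi$, which does not depend on the data, and a residual. We need $\mu_j$ only when the residual is selected, and we can make this selection by sampling entries in proportion to their squares. Appendix B gives the details. Like ghost clipping, this sampler spends $O(BT^2W)$ operations on norms, which removes the saving for long sequences.

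### 3.2 Sampling with Unknown Norms

**Flattening.** We scale the factors by $\boldsymbol Q$ and multiply them by randomized Hadamard matrices. This rotates $\boldsymbol Q\boldsymbol g^{(i)}$ into a vector $\boldsymbol x^{(i)}$ whose mass is spread evenly within each layer, and it preserves isotropic noise. Small sketches then provide an *envelope* $\boldsymbol u^{(i)}$ with $|x_j^{(i)}|\le u_j^{(i)}$ and $\|\boldsymbol u^{(i)}\|_2\le\kappa r_i$, where $\kappa=\tilde O(\chi)$. They also provide *probes*, which are bounded unbiased estimates of $r_i^2$ that cost $\tilde O(T)$ each.

**Expanding the clipping coefficient.** Let $n_0<\dots<n_H=d$ grow geometrically. For $k<H$, let $\hat r_{ik}^2$ be the average of $n_k$ probes, and let $\hat r_{iH}=r_i$. Then

$$\alpha(r_i)=\sum_{k=0}^H\Delta_{ik},\qquad\Delta_{i0}=\alpha(\hat r_{i0}),\qquad\Delta_{ik}=\alpha(\hat r_{ik})-\alpha(\hat r_{i,k-1}).\tag{4}$$

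This identity is exact for every outcome of the probes. An estimate is computed when it is first needed and is then stored.

**Sampling a block.** We use a rejection sampler $\mathrm{Gauss}(X,a)$, adapted from Chen et al. (2026a;b) in Lemma A.1. It takes independent draws of a random vector $X$ with $\|X\|_2\le a$ and returns $\mathcal N(\mathbb EX,\boldsymbol I)$ up to negligible error. It uses $\tilde O(a+a^2)$ draws on average, so for small $a$ it usually uses none.

---

**Algorithm 1** Root-Clip

**Input:** factors; $\boldsymbol P$, $\boldsymbol Q$, $\chi$; rule $\alpha$ with threshold $C$; noise multiplier $\sigma$; error $\beta$.

1. Rotate the factors and build envelopes and probes (Lemma A.3). Drop examples with $\boldsymbol u^{(i)}=\mathbf 0$.
2. Set $\Lambda=40\ln(2\kappa Bd(1+1/\sigma)/\beta)$ and $n_k=\min\{4^k\lceil12\kappa^2\Lambda\rceil,d\}$. Let $H$ be the first $k$ with $n_k=d$, and set $\sigma_*=\sigma C/\sqrt{H+1}$.
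3. For $k=0,\dots,H$, cut the coordinates into consecutive blocks of length $n_k$, the last possibly shorter. For each block $J$:
   - Set $c_{iJ}=\|\boldsymbol u_J^{(i)}\|_2/\|\boldsymbol u^{(i)}\|_2$, $\ c_J=\sum_ic_{iJ}$ and $a_{kJ}=2^{1-k}\kappa Cc_J/\sigma_*$.
   - A draw of $X_{kJ}$ picks $i$ with probability $c_{iJ}/c_J$ and returns $\dfrac{c_J}{c_{iJ}\sigma_*}\Delta_{ik}\boldsymbol x_J^{(i)}$.
   - Set $(\boldsymbol y_k)_J=\sigma_*\mathrm{Gauss}(X_{kJ},a_{kJ})$. If $c_J=0$, draw it from $\mathcal N(\mathbf 0,\sigma_*^2\boldsymbol I)$.
4. Undo the rotation of $\sum_k\boldsymbol y_k$ and multiply by $\boldsymbol Q^{-1}$.
5. Add $\mathcal N(\mathbf 0,\sigma^2C^2(\boldsymbol P^{-2}-\boldsymbol Q^{-2}))$ and **return** the result.

---

## 4 ANALYSIS

### 4.1 Sampling Analysis

**Theorem 4.1 (Sampling guarantee of Algorithm 1)** *For all factors, every clipping rule and every $\chi$-Kronecker preconditioner, the output of Algorithm 1 is within TV distance $\beta$ of $\mathcal G$. Put*

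$$\mathcal Q=\frac{\chi^2B\sqrt d}{\sigma}+\frac{\chi^4B^2}{\sigma^2}.$$

*In expectation, the algorithm evaluates $\tilde O(\mathcal Q)$ entries of the original or rotated per-example gradients and takes time $\tilde O(d+BTW+T\mathcal Q)$. If $\chi=O(1)$, $\sigma=\Omega(1)$ and $B=O(W)$, the time is*

$$\tilde O(d+BTW).$$

**Proof sketch.** Ignore logarithms and take $\chi=1$. At a level with block length $n$, the correction in (4) has relative size $n^{-1/2}$. A typical block holds a $\sqrt{n/d}$ share of the norm of a gradient. Its signal-to-noise ratio is therefore at most

$$\frac B\sigma\cdot\frac1{\sqrt n}\cdot\sqrt{\frac nd}=m,$$

whatever the value of $n$. There are $d/n$ blocks, each uses $m+m^2$ draws, and a draw costs $O(n)$ entries and probes. Every level thus costs $d(m+m^2)=\mathcal Q$. Across levels, the means add up to the clipped sum and the variances add up to $\sigma^2C^2$. Appendix A contains the full proof.

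**Theorem 4.2 (Exact sampling for short sequences)** *Let $\chi=1$. The sampler of Section 3.1 has law exactly $\mathcal G$. In expectation it evaluates at most a fraction $m+m^2/2$ of the coordinates of the clipped sum, and takes time*

$$O\big(d+BT^2W+(m+m^2)\,d\,(BT+T^2\ln 2d)\big).$$

**Explanation of the theorems.** The bound $d+BTW$ is the size of the input and output. For layers of width $p$, it is an $O(1/p+1/(BT))$ fraction of the weight-gradient product. Once $p$ and $BT$ outgrow the logarithmic factors, the linear layers of a private step cost $(4+o(1))BTd$ operations. Table 1 compares this with earlier methods.

Table 1: Operations in the linear layers for one step, with standard matrix multiplication. The last row assumes $\chi=O(1)$, $\sigma=\Omega(1)$ and $B=O(W)$.

| Method | Operations | Output |
|---|---|---|
| Non-private training | $6BTd$ | exact gradient |
| Ghost clipping | $10BTd+O(BT^2W)$ | $\mathcal G$ |
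| BK and SCP-Clip | $6BTd$ plus norms | $\mathcal G$ |
| Randomized clipping | at least $6BTd$ | a different law |
| **Root-Clip** | $4BTd+\tilde O(d+BTW)$ | $\mathcal G$, up to $\beta$ |

The logarithmic factors in Theorem 4.1 are large, and we claim no wall-clock speedup. The fraction in Theorem 4.2 has no hidden factor. With $B=1000$ and $\sigma=1$, it is below $6\%$ for $d=3\times10^8$ and about $1.2\%$ for $d=7\times10^9$. Non-private training could obtain the same saving by accepting the same clipping and noise, which private training already requires.

### 4.2 Privacy and Utility Analysis

**Corollary 4.3 (Transfer of guarantees)** *Consider an $(\epsilon,\delta)$-DP training algorithm that samples from (2) at most $S$ times, with adaptively chosen parameters. Replace each sample by Algorithm 1 with error $\beta/S$. On every dataset, the law of the whole training trajectory changes by at most $\beta$ in TV distance. The new algorithm is $(\epsilon,\delta+(1+e^\epsilon)\beta)$-DP.*

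*Proof.* Theorem 4.1 holds for every input. The two runs can therefore be coupled so that, while they agree, the next samples differ with probability at most $\beta/S$. This gives the TV bound. Applying it on each side of Definition 1 gives the privacy bound. □

The noise multiplier and privacy accountant need no change, and any utility guarantee loses at most $\beta$ in probability. As usual, internal randomness and running time are not released. Remark A.4 extends the result to the norm feedback that SCP-Clip releases with its gradients.

## 5 LOWER BOUNDS

We now examine the number of entries and the two structural assumptions of Theorem 4.1. The proofs are in Appendix C.

### 5.1 Number of Entries

**Theorem 5.1 (Query lower bound)** *Take standard clipping, $\boldsymbol P=\boldsymbol I$ and $B/\sigma\ge36$. Suppose an algorithm accesses vectors $\boldsymbol g^{(i)}\in\{\pm C/\sqrt d\}^d$ only through entry queries, and on every such input its output is within TV distance $1/100$ of $\mathcal G$. On some input, its expected number of queries is*

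$$\Omega\left(\min\left\{Bd,\ \frac{B\sqrt d}{\sigma\sqrt{\ln2d}}+\frac{B^2}{\sigma^2}\right\}\right).$$

These inputs have known norms and known envelopes with $\kappa=1$. Lemma A.2, or reading all $Bd$ entries, matches the bound up to logarithms. Lemma A.2 is not given the norms, so in this model clipping adds only a polylogarithmic factor to the cost of noisy summation.

### 5.2 Preconditioners and Output Derivatives

**Theorem 5.2 (Reductions from triangle detection)** *Take standard clipping and $B=C=\sigma=1$. Suppose $\mathcal G$ can be sampled within TV distance $1/100$ in expected time $t(n)$ in either of the following settings.*

*(a) The factors of one layer are given, with $T=p_1=q_1=n+1$, and $\boldsymbol P$ is $11n^2$-Kronecker.*

*(b) A network with three $n\times n$ weight matrices and one scalar parameter is given, together with its data and all values of its forward pass, and $\boldsymbol P=\boldsymbol I$.*

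*Then triangles in $n$-vertex graphs can be detected with bounded error in expected time $O(t(n)+n^2)$.*

Suppose triangle detection cannot be done in time $n^{2+o(1)}$. Part (a) then shows that the dependence on $\chi$ in Theorem 4.1 cannot be made $\chi^{o(1)}$. Part (b) shows that the backward pass cannot also be reduced to nearly linear time.

## 6 RELATED WORK

**Efficient clipping.** Ghost clipping, BK and per-layer clipping reduce the overhead of clipping while retaining the weight-gradient product (Li et al., 2022; Bu et al., 2023b; He et al., 2023). Bu et al. (2021) and Ullah et al. (2026) estimate norms by random projections. They also retain that product, and they derive new accountants for the modified mechanisms. We take the absorption of a Kronecker preconditioner into the factors from Anonymous (2027, Appendix G).

**Approximate products and compression.** Sampled and sketched matrix products trade accuracy for time (Drineas et al., 2006; Pagh, 2013). Chen et al. (2023) subsample the coordinates of bounded vectors to save communication, which changes the output law. Liu et al. (2024) compress a private mechanism exactly, with an encoder that holds the whole vector.

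**Sampling from unbiased estimates.** The closest technical work is first-order rejection sampling (Chen et al., 2026a;b), and Lemma A.1 is that method for a linear tilt. Its acceptance test goes back to exact simulation of diffusions (Beskos et al., 2006), and Gopi et al. (2022) use a related test in private optimization. Applied directly to (2), the method would use about $B^2/\sigma^2$ complete clipped gradients. The expansion (4) follows multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015). Our new step is to give each level its own share of the noise and a block length equal to its cost. This yields the $\sqrt d$ bound without smoothing the clipping rule.

**Other tools.** Hadamard flattening is due to Ailon & Chazelle (2009), with a Kronecker version by Jin et al. (2021). Our sampling structures follow Bharadwaj et al. (2023) and Chepurko et al. (2022). Section 3.1 uses the splitting idea of Nummelin (1978). Musco et al. (2018) use triangle detection to show hardness in numerical linear algebra.

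## 7 CONCLUSION

A clipped and noised gradient can be sampled from about $\sqrt d$ entries per example, and this number is optimal up to logarithms. For wide networks, the standard private step therefore needs asymptotically less arithmetic than the standard non-private step. Our results count operations over the reals and assume that the factors of the whole batch are available for each clipping group. Finite precision, accelerator implementations, and noise correlated across steps remain to be studied.

## A PROOF OF THE SAMPLING GUARANTEE

Three lemmas construct the block sampler, analyze the levels, and build the required access from the factors. We write $\Pi_I$ for projection onto an interval $I$.

**The procedure $\mathrm{Gauss}(X,a)$.** Let $X$ be a random vector in $\mathbb R^n$, and let $a>0$ and $\Lambda\ge1$. Put

$$\tau=2a\sqrt\Lambda,\qquad R=\lceil\tau^2\rceil,\qquad b=\tau/\sqrt R\le1 .$$

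A *trial* draws $\boldsymbol y\sim\mathcal N(\mathbf 0,\boldsymbol I_n)$, $N\sim\mathrm{Poisson}(2b)$, and independent copies $X_1,\dots,X_N$ of $X$. It accepts $\boldsymbol y$ with probability

$$\prod_{t=1}^N\frac{b+\Pi_{[-b,b]}\big(\langle\boldsymbol y,X_t\rangle/\sqrt R\big)}{2b}.$$

The procedure runs trials until $R$ vectors are accepted, and returns their sum divided by $\sqrt R$.

**Lemma A.1 (Gaussian sampling from unbiased estimates)** *For every law of $X$, the procedure uses on average at most $15(\tau+\tau^2)$ draws of $X$ and $O(n(1+\tau+\tau^2))$ further operations. If $\|X\|_2\le a$ almost surely, its output is within TV distance $3(\tau+\tau^2)e^{-\Lambda}$ of $\mathcal N(\mathbb EX,\boldsymbol I_n)$.*

*Proof.* Let $f(\boldsymbol y)=\mathbb E_X\Pi_{[-b,b]}(\langle\boldsymbol y,X\rangle/\sqrt R)$. By the Poisson generating function, a trial accepts $\boldsymbol y$ with probability $e^{f(\boldsymbol y)-b}\ge e^{-2}$. By Wald's identity, the expected number of draws is at most $Re^2\cdot2b=2e^2\tau\sqrt R$. Both cost bounds follow from $\sqrt R\le1+\tau$.

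Now assume $\|X\|_2\le a$. Put $a'=a/\sqrt R=b/(2\sqrt\Lambda)$ and $\boldsymbol\nu=\mathbb EX/\sqrt R$, so that $\|\boldsymbol\nu\|_2\le a'\le b/2$. For a standard normal vector $\boldsymbol y$ and a standard normal scalar $\xi$, Jensen's inequality gives

$$\mathbb E\big(\langle\boldsymbol y,\boldsymbol\nu\rangle-f(\boldsymbol y)\big)^2\le\mathbb E\Big(\frac{|\langle\boldsymbol y,X\rangle|}{\sqrt R}-b\Big)_+^2\le a'^2\,\mathbb E\big(|\xi|-2\sqrt\Lambda\big)_+^2\le a'^2e^{-2\Lambda}.$$

The last step uses $\phi(u+v)\le e^{-v^2/2}\phi(u)$ for $u,v\ge0$. Both $e^{\langle\boldsymbol y,\boldsymbol\nu\rangle}$ and $e^{f(\boldsymbol y)}$ have $L^2$ norm at most $e$. From $|e^u-e^v|\le(e^u+e^v)|u-v|$ and Cauchy–Schwarz,

$$\mathbb E\big|e^{\langle\boldsymbol y,\boldsymbol\nu\rangle}-e^{f(\boldsymbol y)}\big|\le2e\,a'e^{-\Lambda}\le e\,b\,e^{-\Lambda}.$$

For nonnegative functions $\pi_1,\pi_2$, the normalized densities are within TV distance $\int|\pi_1-\pi_2|/\int\pi_1$. Apply this to the standard Gaussian density multiplied by $e^{\langle\boldsymbol y,\boldsymbol\nu\rangle}$ and by $e^{f(\boldsymbol y)}$. The first has integral at least one and normalizes to $\mathcal N(\boldsymbol\nu,\boldsymbol I)$. The second normalizes to the law of an accepted vector.

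The $R$ accepted vectors are independent, so the total error is at most $eRb\,e^{-\Lambda}\le3(\tau+\tau^2)e^{-\Lambda}$. For exact samples from $\mathcal N(\boldsymbol\nu,\boldsymbol I)$, the output has law $\mathcal N(\mathbb EX,\boldsymbol I)$. □

**Access model.** Let $\boldsymbol x^{(i)}\in\mathbb R^d$, $r_i\ge0$ and $\kappa\ge1$. We have *$\kappa$-access* if the following hold for each $i$.

1. Any entry of $\boldsymbol x^{(i)}$ costs one query, and $r_i$ costs $d$ queries.
2. We know a vector $\boldsymbol u^{(i)}$, constant on each of $L$ fixed intervals of coordinates, with $|x_j^{(i)}|\le u_j^{(i)}$ and $\|\boldsymbol u^{(i)}\|_2\le\kappa r_i$.
3. A probe costs one query and returns an independent copy of a variable $V_i\in[0,\kappa^2r_i^2]$ with mean $r_i^2$.

When $r_i=\|\boldsymbol x^{(i)}\|_2$, one entry query implements a probe: choose $j$ with probability proportional to $u_j^2$ and return $x_j^2\|\boldsymbol u\|_2^2/u_j^2$.

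**Lemma A.2 (Multilevel clipping)** *Under $\kappa$-access, the vector $\sum_k\boldsymbol y_k$ from steps 2 and 3 of Algorithm 1 is within TV distance $\beta/2$ of $\mathcal N(\sum_i\alpha(r_i)\boldsymbol x^{(i)},\sigma^2C^2\boldsymbol I)$. Put*

$$M=\kappa^2\Lambda\sqrt{H+1}\,B/\sigma,\qquad\Sigma=(H+1)\big(21M\sqrt d+208M^2\big).$$

*On average these steps use at most $45\Sigma$ queries and $\tilde O(d+BL+\Sigma)$ further operations. The cost bounds hold even if the envelopes and probes are inaccurate.*

*Proof.* An example with $\boldsymbol u^{(i)}=\mathbf 0$ contributes nothing, and all other examples have $r_i>0$.

**1. Cost.** Let $\tau_{kJ}=2a_{kJ}\sqrt\Lambda$. At each level, $\sum_Jc_{iJ}^2=1$ for every $i$, so the triangle inequality gives $\sum_Jc_J^2\le B^2$. Since $n_k\le13\cdot4^k\kappa^2\Lambda$,

$$n_k\sum_J\tau_{kJ}^2\le n_k\cdot16\cdot4^{-k}\kappa^2\Lambda(H+1)\frac{B^2}{\sigma^2}\le208M^2 .$$

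There are at most $2d/n_k$ blocks. By Cauchy–Schwarz,

$$n_k\sum_J\tau_{kJ}\le\sqrt{2d}\,\Big(n_k\sum_J\tau_{kJ}^2\Big)^{1/2}\le21M\sqrt d .$$

Therefore

$$\sum_{k,J}n_k(\tau_{kJ}+\tau_{kJ}^2)\le\Sigma.\tag{5}$$

A draw of $X_{kJ}$ needs $\boldsymbol x_J^{(i)}$ and at most two norm estimates, which cost at most $3n_k$ queries in total. Lemma A.1 now bounds the expected number of queries by $45\Sigma$, and the arithmetic inside Gauss by $O((H+1)d+\Sigma)$.

At a given level, all full blocks inside one of the $L$ intervals share the same values $(c_{iJ})_i$. At most $L$ other blocks exist. We thus need at most $2L$ tables for sampling $i$, and prefix sums give each in time $\tilde O(B)$. This step has not used the accuracy of the envelopes or probes.

**2. Size of the corrections.** Regard all estimates $\hat r_{ik}$ as drawn in advance, independently of the randomness inside Gauss. Computing them on demand does not change the output law. For $k<H$, the multiplicative Chernoff bound gives

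$$\Pr\big(|\hat r_{ik}^2/r_i^2-1|>2^{-k-1}\big)\le2\exp\Big(-\frac{n_k4^{-k-1}}{3\kappa^2}\Big)\le2e^{-\Lambda}.$$

Recall that $|\ln(1+v)|\le2|v|$ for $|v|\le1/2$. Except with probability $2BHe^{-\Lambda}$, we therefore have

$$|\ln\hat r_{ik}-\ln r_i|\le2^{-k-1}\qquad\text{for all }i\text{ and }k\le H.\tag{6}$$

By (1), and since $|e^v-1|\le\frac43|v|$ for $|v|\le1/2$, this gives $|\alpha(\hat r_{ik})-\alpha(r_i)|\le\frac43\,2^{-k-1}\alpha(r_i)$. For $k=0$ and for $k\ge1$ alike, the triangle inequality yields

$$|\Delta_{ik}|\le2^{1-k}\alpha(r_i)\le2^{1-k}\frac C{r_i}\le2^{1-k}\frac{\kappa C}{\|\boldsymbol u^{(i)}\|_2}.\tag{7}$$

**3. Output law.** Fix estimates that satisfy (6). By (7) and the envelope bound, $\|X_{kJ}\|_2\le a_{kJ}$. Since $c_{iJ}=0$ forces $\boldsymbol x_J^{(i)}=\mathbf 0$, we also have $\sigma_*\mathbb EX_{kJ}=\sum_i\Delta_{ik}\boldsymbol x_J^{(i)}$.

The calls to Gauss are now independent. By Lemma A.1 and (5), up to total error $3\Sigma e^{-\Lambda}$, the $\boldsymbol y_k$ are independent with laws $\mathcal N(\sum_i\Delta_{ik}\boldsymbol x^{(i)},\sigma_*^2\boldsymbol I)$. By (4), the sum of such vectors has the required law, whichever estimates were fixed.

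The overall error is at most $(2BH+3\Sigma)e^{-\Lambda}$. Write $\Lambda=40\ln D$, where $D\ge2/\beta>4$. Since $H+1\le d$, we have $2BH+3\Sigma\le700\Lambda^2D^4$. Since $\Lambda^2\le3e^{\Lambda/2}$, the error is at most $2100D^{-16}\le1/D\le\beta/2$. □

**Lemma A.3 (Access from the factors)** *Pad all $p_l,q_l$ to powers of two with zero columns, which multiplies $d$ by at most four. Put $\Lambda_0=\ln(16Bd/\beta)$ and $\kappa=4\chi\Lambda_0$. In time $\tilde O(BTW)$ we can choose an orthogonal map $\boldsymbol O$ and build a structure that, with probability at least $1-\beta/2$, gives $\kappa$-access to*

$$\boldsymbol x^{(i)}=\boldsymbol O\boldsymbol Q\boldsymbol g^{(i)},\qquad r_i=\|\boldsymbol P\boldsymbol g^{(i)}\|_2 .$$

*Each query evaluates one entry and takes time $\tilde O(T)$. Applying $\boldsymbol O^\top$ takes time $\tilde O(d)$.*

*Proof.* Absorb the row and column scales of $\boldsymbol Q$ into the factors. For one example and layer, write $\mathbf F=\mathbf E^\top\mathbf A\in\mathbb R^{p\times q}$ for the resulting block of $\boldsymbol Q\boldsymbol g^{(i)}$.

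**1. Rotation.** For each layer, let $\mathbf U$ and $\mathbf U'$ be normalized Hadamard matrices with independent random column signs, shared by all examples. Define $\boldsymbol O$ by $\mathbf F\mapsto\mathbf U\mathbf F\mathbf U'^\top$. Fast Hadamard transforms give the new factors $\mathbf E\mathbf U^\top$ and $\mathbf A\mathbf U'^\top$, and apply $\boldsymbol O^\top$, within the stated times. An entry of $\boldsymbol x^{(i)}$ then takes time $O(T)$. The norm $r_i$ is obtained from the $d$ entries of $\boldsymbol g^{(i)}$.

By Hoeffding's inequality, entry $(o,j)$ of $\mathbf F\mathbf U'^\top$ exceeds $\sqrt{2\Lambda_0/q}\,\|\mathbf F_{o,\cdot}\|_2$ in magnitude with probability at most $2e^{-\Lambda_0}$. If no entry does, every column has norm at most $\sqrt{2\Lambda_0/q}\,\|\mathbf F\|_F$. Now apply the same inequality to $\mathbf U$. Except with probability $4Bde^{-\Lambda_0}$, all examples and layers satisfy

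$$\max_{o,j}|(\mathbf U\mathbf F\mathbf U'^\top)_{oj}|\le2\Lambda_0\|\mathbf F\|_F/\sqrt{pq}.\tag{8}$$

**2. Sketches.** Put $h=\max_l\log_2q_l$, $\eta=1/(8(h+1))$ and $t=\lceil8\Lambda_0/\eta^2\rceil$. For each layer, draw $\mathbf Z\in\mathbb R^{q\times t}$ with independent $\mathcal N(0,1/t)$ entries. For every dyadic interval $I$ of columns, store $\mathbf A_{\cdot,I}\mathbf Z_{I,\cdot}$. Summing from the leaves upward takes time $O(Tqt)$. With $\boldsymbol e_o$ the $o$-th column of $\mathbf E$, the number

$$\nu(o,I)=\|\boldsymbol e_o^\top\mathbf A_{\cdot,I}\mathbf Z_{I,\cdot}\|_2^2$$

then takes time $O(Tt)$. We tabulate $\nu(o,[q])$ for all examples, layers and rows.

Each $\nu(o,I)$ is distributed as $\|\mathbf F_{o,I}\|_2^2$ times an average of $t$ squared standard normals. That average lies in $[1-\eta,1+\eta]$ except with probability $2e^{-t\eta^2/8}\le2e^{-\Lambda_0}$. There are at most $2Bd$ such numbers. Except with probability $4Bde^{-\Lambda_0}$, all of them satisfy

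$$e^{-2\eta}\|\mathbf F_{o,I}\|_2^2\le\nu(o,I)\le e^{2\eta}\|\mathbf F_{o,I}\|_2^2.\tag{9}$$

The two failure probabilities sum to $\beta/2$. Assume (8) and (9) from here on.

**3. Envelopes.** On each layer, set $u^{(i)}_j=2\Lambda_0\big(2\sum_o\nu(o,[q])/(pq)\big)^{1/2}$. Since $e^{2\eta}\le2$, this dominates $|x_j^{(i)}|$, and

$$\|\boldsymbol u^{(i)}\|_2^2\le16\Lambda_0^2\|\boldsymbol Q\boldsymbol g^{(i)}\|_2^2\le\kappa^2r_i^2 .$$

**4. Probes.** Choose a layer and row with probability proportional to $\nu(o,[q])$. Descend the dyadic tree, choosing each child $I$ with probability proportional to $\nu(o,I)$. This reaches an unrotated coordinate $j$. The product of the choice probabilities is the probability $\pi_j$ of reaching it. Return $V_i=(\boldsymbol P\boldsymbol g^{(i)})_j^2/\pi_j$.

There are at most $h+1$ choices. By (9), each has at least $e^{-4\eta}$ times the probability it would have under exact squared norms. Hence

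$$\pi_j\ge e^{-1/2}\,(\boldsymbol Q\boldsymbol g^{(i)})_j^2/\|\boldsymbol Q\boldsymbol g^{(i)}\|_2^2 .$$

Every nonzero coordinate can be reached, so $\mathbb EV_i=r_i^2$. Since $\boldsymbol P\preceq\boldsymbol Q\preceq\chi\boldsymbol P$, we get $V_i\le2\|\boldsymbol Q\boldsymbol g^{(i)}\|_2^2\le\kappa^2r_i^2$. A probe takes time $\tilde O(T)$. □

**Proof of Theorem 4.1.** By Lemmas A.2 and A.3, after undoing the rotation and dropping the padding, we are within TV distance $\beta$ of

$$\mathcal N\Big(\boldsymbol Q\sum_i\alpha(r_i)\boldsymbol g^{(i)},\ \sigma^2C^2\boldsymbol I\Big).$$

Multiplying by $\boldsymbol Q^{-1}$ gives the mean in (2) and covariance $\sigma^2C^2\boldsymbol Q^{-2}$. Step 5 is valid because $\boldsymbol P\preceq\boldsymbol Q$, and it completes the covariance.

Since $\kappa=\tilde O(\chi)$ and $H\le\log_2d$, we have $\Sigma=\tilde O(\mathcal Q)$, which gives both cost bounds. Under the final assumptions of the theorem, $\sqrt d\le W/2$ gives $\mathcal Q=O(BW)$. □

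**Remark A.4 (Norm feedback).** SCP-Clip also releases $\sum_i\boldsymbol s(r_i)+\mathcal N(\mathbf 0,\sigma^2C^2\boldsymbol I_K)$ for each group, where

$$s_j(r)=\frac C{\sqrt K}\,\Pi_{[0,1]}\big(K(1-r/C)-j+1\big).$$

We have $\|\boldsymbol s(r)\|_2\le C$ and

$$\|\boldsymbol s(r)-\boldsymbol s(r')\|_1=\sqrt K\,|\min\{r,C\}-\min\{r',C\}|\le\sqrt KC\,|\ln r-\ln r'|.$$

Expand $\boldsymbol s(r_i)$ as in (4), taking all estimates to be zero for dropped examples. Under (6), the increment at level $k$ has norm at most $2^{1-k}\sqrt KC$. Add one call to Gauss per level, in which a draw is $B/\sigma_*$ times the increment of a uniformly chosen example. This call has $n_k\tau^2\le208KM^2$. With $D$ replaced by $KD$, the proof of Lemma A.2 applies to the joint release, and the costs grow by a factor $O(K^2)$ up to logarithms.

## B PROOF OF THE EXACT SAMPLING GUARANTEE

**1. Reduction.** Absorb $\boldsymbol P$ into the factors and drop zero gradients. It suffices to sample $\mathcal N(\boldsymbol\mu,\boldsymbol I)$ for $\boldsymbol\mu=\sum_i\alpha(r_i)\boldsymbol g^{(i)}/(\sigma C)$. Put $\pi_{ij}=(g_j^{(i)})^2/r_i^2$. By (1) and Cauchy–Schwarz, $\mu_j^2\le(B/\sigma^2)\sum_i\pi_{ij}$. Define

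$$\rho=\frac{(1+m)B}{2m\sigma^2},\qquad\lambda_j=\frac m2+\rho\sum_i\pi_{ij}.$$

Then (3) gives $\phi(y-\mu_j)\ge e^{-\lambda_j}\psi(y)$ for all $y$. Since $B^2/\sigma^2=m^2d$,

$$\sum_j\lambda_j\le\frac{md}2+\rho B=\Big(m+\frac{m^2}2\Big)d.\tag{10}$$

**2. Marking.** Mark each coordinate independently with probability $1-e^{-m/2}$. For each example, also draw a $\mathrm{Poisson}(\rho)$ number of indices from $(\pi_{ij})_j$ and mark them. By Poisson splitting, coordinates are marked independently with probabilities $1-e^{-\lambda_j}$. Thus (10) bounds the expected number of marked coordinates.

**3. Output.** At an unmarked coordinate, output a draw from $\psi$. At a marked coordinate, compute $\mu_j$ and $\lambda_j$ in time $O(BT)$. Then propose $y\sim\mathcal N(\mu_j,1)$ repeatedly, accepting with probability $1-e^{-\lambda_j}\psi(y)/\phi(y-\mu_j)$. The output density is

$$e^{-\lambda_j}\psi(y)+\big(\phi(y-\mu_j)-e^{-\lambda_j}\psi(y)\big)=\phi(y-\mu_j),$$

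and the coordinates are independent. A marked coordinate needs $1/(1-e^{-\lambda_j})$ proposals on average, so the expected total number of proposals is $d$.

**4. Drawing indices.** Cut the columns of each $\mathbf A$ into $\lceil q/T\rceil$ intervals of length at most $T$, and build a balanced binary tree over them. Store $\mathbf A_{\cdot,I}\mathbf A_{\cdot,I}^\top$ at each node $I$, which takes time $O(T^2q)$. The squared norm of row $o$ of the gradient on $I$ is $\boldsymbol e_o^\top\mathbf A_{\cdot,I}\mathbf A_{\cdot,I}^\top\boldsymbol e_o$, which takes time $O(T^2)$. Evaluating it at the roots gives all row norms and all $r_i$ in time $O(BT^2W)$.

To draw from $(\pi_{ij})_j$, choose a layer and row by squared norm and descend the tree in the same way. At the leaf, compute its at most $T$ entries and choose one in proportion to its square. A draw takes time $O(T^2\ln2d)$, and there are at most $\rho B\le(m+m^2)d$ draws on average. Adding the costs proves Theorem 4.2. □

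## C PROOFS OF THE LOWER BOUNDS

**Proof of Theorem 5.1.** Write $\boldsymbol g^{(i)}=C\boldsymbol z^{(i)}/\sqrt d$ with sign vectors $\boldsymbol z^{(i)}$, and let $\boldsymbol y$ be the output divided by $\sigma C$. The target law is $\mathcal N(m\bar{\boldsymbol z},\boldsymbol I)$, where $\bar{\boldsymbol z}$ is the average sign vector. We need a bound of order $d(m/\sqrt{\ln2d}+m^2)$ when $m\le1$, and of order $d\min\{B,m^2\}$ when $m>1$. It suffices to prove it on average over a random input.

**1. The case $m\le1$.** Let all $\boldsymbol z^{(i)}$ equal one uniform sign vector $\boldsymbol z$. Under the target law, the inequalities

$$\langle\boldsymbol y,\boldsymbol z\rangle\ge md-3\sqrt d,\qquad\|\boldsymbol y\|_2\le5\sqrt d,\qquad\|\boldsymbol y\|_\infty\le1+\sqrt{2\ln200d}$$

fail with probabilities at most $0.02$, $0.08$ and $0.01$, by Gaussian tails and Markov's inequality. For the algorithm, all three therefore hold with probability at least $0.88$.

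Let $J$ be the set of coordinates queried in some example. Given the algorithm's randomness and the answers it received, the signs outside $J$ are uniform. By Hoeffding's inequality, $\sum_{j\notin J}y_jz_j\le3\|\boldsymbol y\|_2$ except with probability $0.02$. Since $m\sqrt d=B/\sigma\ge36$, with probability at least $0.86$ we have

$$\frac{md}2\le md-18\sqrt d\le\sum_{j\in J}|y_j|\le\min\big\{|J|\,\|\boldsymbol y\|_\infty,\ \sqrt{|J|}\,\|\boldsymbol y\|_2\big\}.$$

On this event, $|J|=\Omega(md/\sqrt{\ln2d})$ and $|J|\ge m^2d/100$.

**2. The case $m>1$ and $\min\{B,m^2\}<800$.** Use the same input. Under the target, $y_j$ has the sign of $z_j$ with probability above $0.84$, so for the algorithm this probability is above $0.83$. It is also at most $\frac12+\frac12\Pr(j\in J)$. Hence $\mathbb E|J|\ge0.66d$, which suffices.

**3. The case $\min\{B,m^2\}\ge800$.** Put $\theta^2=100(1/B+1/m^2)\le1/4$. For $\boldsymbol\omega\in\{\pm1\}^d$, draw all $z_j^{(i)}$ independently with mean $\theta\omega_j$. Under the target, $y_j/m$ has mean $\theta\omega_j$ and variance at most $\theta^2/100$. By Chebyshev's inequality, the algorithm's $y_j$ has sign $\omega_j$ with probability at least $0.98$, for every $\boldsymbol\omega$.

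Flipping $\omega_j$ therefore changes the law of the algorithm's transcript by at least $0.96$ in TV distance. By Pinsker's inequality, the relative entropy between the two laws is at least one. Let $N_j$ count the distinct entries queried in coordinate $j$. By the chain rule, that relative entropy equals

$$\mathbb E_{\boldsymbol\omega}[N_j]\;\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2\,\mathbb E_{\boldsymbol\omega}[N_j].$$

Summing over $j$ gives at least $d/(4\theta^2)\ge d\min\{B,m^2\}/800$ queries. □

**Proof of Theorem 5.2.** Let $\boldsymbol\Gamma$ be the adjacency matrix of the graph. There is a triangle exactly when the entrywise product $\boldsymbol\Gamma\odot\boldsymbol\Gamma^2$ is nonzero. In each setting we build, in time $O(n^2)$, an instance with the following properties. Its norm satisfies $r\ge10$ if there is a triangle and $1\le r\le\sqrt2$ otherwise. One output coordinate has law $\mathcal N(\alpha(r),1)$.

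The mean of that coordinate is at most $0.1$ in the first case and at least $0.7$ in the second. Allowing for the TV error, it exceeds $0.4$ with probability at most $0.4$ or at least $0.6$, respectively. A constant number of samples distinguishes the cases.

**(a)** Let $\mathbf E=\mathbf A$ be block diagonal with blocks $\boldsymbol\Gamma$ and $1$. The gradient is block diagonal with blocks $\boldsymbol\Gamma^2$ and $1$. Let $\boldsymbol P$ scale entry $(o,j)$ by $10\Gamma_{oj}+n^{-2}$ for $o,j\le n$, and all other entries by one. With $\boldsymbol Q=11\boldsymbol I$, it is $11n^2$-Kronecker.

A triangle gives a scaled entry of size at least $10$. Without a triangle, each of the $n^2$ scaled entries of $\boldsymbol\Gamma^2$ is at most $1/n$, so $1\le r^2\le2$. The corner entry is the required coordinate.

**(b)** Consider a gated network with loss

$$\tfrac12\big\|\big((\mathbf X\boldsymbol\Theta_1)\odot(\mathbf X\boldsymbol\Theta_2)\big)\boldsymbol\Theta_3-\mathbf Y\big\|_F^2+\theta_0 .$$

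Take $\mathbf X=\boldsymbol I$, $\mathbf Y=-\boldsymbol\Gamma$, $\boldsymbol\Theta_1=\mathbf 0$, $\boldsymbol\Theta_2=10\boldsymbol\Gamma$ and $\boldsymbol\Theta_3=\boldsymbol\Gamma$. Every matrix in the forward pass is $\mathbf 0$ or a multiple of $\boldsymbol\Gamma$, so all can be written down in time $O(n^2)$.

The gradient is $10\,\boldsymbol\Gamma\odot\boldsymbol\Gamma^2$ for $\boldsymbol\Theta_1$, zero for $\boldsymbol\Theta_2$ and $\boldsymbol\Theta_3$, and one for $\theta_0$. Thus $r\ge10$ with a triangle and $r=1$ without one, and $\theta_0$ is the required coordinate. □
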